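# An electrostatic law for the memory of a heterogeneous neural population

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons differ widely in their intrinsic dynamics, and this diversity is thought to help networks retain temporal information. We determine its effect on memory in the random network of persistent or adapting neurons studied by Tomita and Teramae. Consider $N$ noisy neurons with linear activation, coupled below the transition point, whose parameter distribution satisfies a mild regularity condition. We prove that, to leading order, an input of frequency $\omega$ can be recalled up to the delay $\frac12E(\omega)\log N$ and not beyond. Here $E$ is the electric field created on the imaginary axis by a conductor occupying the spectral set of the network. This also gives the asymptotic memory capacity.

For identical neurons the electrostatic problem contains an additional grounded disc, which any heterogeneity of the intrinsic dynamics removes. In an explicit parameter range, the memory of the large network therefore jumps at zero heterogeneity. With strong adaptation, there is a frequency band that no linear network of identical neurons can recall, whatever its size and connectivity, but that an arbitrarily weakly heterogeneous random network recalls for a time of order $\log N$. The law extends to weak inputs in the sparsely recorded $\tanh$ network at any coupling for which the mean-field solution becomes stationary. We verify this last condition below the transition point and for strong noise.

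## I. Introduction

The elements of a large dynamical system are seldom identical. In the brain, even neighboring cells differ greatly, and simulations suggest that diverse time constants improve performance on temporal tasks [1]. However, recurrent connections also generate diverse time scales and can reduce this advantage [2]. One would like to know how much a given kind of diversity contributes, and whether it provides anything that suitable connections between identical cells could not.

The entorhinal cortex makes the question concrete. Some of its neurons show graded-persistent activity (GPA), holding a firing rate for minutes after their input stops [3], and its population activity encodes elapsed time over many scales [4]. Tomita and Teramae [5] described such a population by a two-variable neuron model, which also covers adaptation [6]. Extending dynamical mean-field theory (DMFT) [7], they obtained the transition point $g_c$ of the heterogeneous network and showed that GPA neurons lower it. They suggested that this helps to encode long temporal information. They left open both the memory capacity and the analysis of the intricate eigenspectrum that they observed.

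Memory has been studied extensively for identical one-variable neurons [8–13], and noisy random networks are known to gain little memory from additional neurons [9,14,15]. In a heterogeneous network, a signal passes through different filters along different paths. The optimal readout combines all these responses by inverting a covariance matrix that is badly conditioned even for identical neurons [16].

We avoid this inversion by identifying the analytic functions that readouts can realize. For linear networks below the transition point, this reduces memory to an electrostatic problem whose conductor is determined by the spectrum. The realizable functions of a homogeneous network have a hidden symmetry. Two different types of neurons suffice to remove it, however similar they are. This gives an advantage of diversity that, for strongly adapting neurons, no choice of connections can reproduce.

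The Results first define the model and state the electrostatic law. They then treat weak heterogeneity, GPA neurons, and weak inputs to the nonlinear network. The Discussion describes related work and the limits of the results. All proofs are in the Methods.

## II. Results

### A. A heterogeneous network driven by a signal

#### 1. Network model

We add a scalar signal to the model of Ref. [5]:

$$
\begin{aligned}
\dot x_i&=-x_i+a_i+\sum_{j=1}^N J_{ij}\phi_j(x_j)+\delta u_i s(t)+\sigma\xi_i(t),\\
\dot a_i&=-\gamma_i a_i+\beta_i x_i .
\end{aligned}\tag{1}
$$

Here $J_{ii}=0$, $J_{ij}\sim\mathcal N(0,g^2/N)$ for $i\ne j$, and $u_i\sim\mathcal N(0,1)$. The signal $s$ and the noises $\xi_i$ are standard white noises, and $\delta,\sigma>0$. Positive $\beta$ produces persistence and negative $\beta$ produces adaptation. When $\beta=0$ the variable $a$ is irrelevant, and we set $\gamma=1$.

Until Sec. II E the activation is linear, $\phi_j(x)=m_jx$, and the network is in its stationary state. The types $\theta_i=(\gamma_i,\beta_i,m_i)$ are drawn from a distribution $\mu$ with compact support $\Theta\subset\{\gamma>0,\ \gamma>\beta,\ m>0\}$. All the random quantities above are independent. We call the population *homogeneous* if $(\gamma,\beta)$ is constant, and *heterogeneous* otherwise.

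Define

$$
P_\theta(z)=(z+1)(z+\gamma)-\beta,\qquad
\chi_\theta(z)=\frac{m(z+\gamma)}{P_\theta(z)},\qquad
\Phi(z)=g^2\!\int|\chi_\theta(z)|^2d\mu .\tag{2}
$$

The transition point $g_c$ of Ref. [5] is the coupling at which $\max_\omega\Phi(i\omega)=1$.

Throughout, we assume that $\mu$ is *regular*: $\Phi=\infty$ at every root of $P_\theta$, $\theta\in\Theta$. This holds for any finite number of types. It also holds if $(\gamma,\beta)$ has a density bounded below on a segment or rectangle avoiding $\beta=0$, as for a truncated Gaussian. Indeed, at a root of $P_{\theta_0}$ we have $|P_\theta|\le C(|\gamma-\gamma_0|+|\beta-\beta_0|)$.

#### 2. Memory function and memory capacity

A *readout* is a linear combination of $x_1(0),\dots,x_N(0)$. We allow complex coefficients, which amounts to using two real readouts. Fix $J$, $u$ and the types. For a unit vector $f\in L^2(\mathbb R)$, let $\mathcal M[f]\in[0,1]$ be the largest squared modulus of the correlation between a readout and $\int f(t)s(-t)\,dt$. The linear network is Gaussian, so no nonlinear decoder of $x(0)$ does better.

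The memory capacity $\mathrm{MC}$ is the sum of $\mathcal M[f]$ over an orthonormal basis. It is the continuous-time form of Jaeger's capacity [8,11].

To resolve memory in delay and frequency, put

$$
L=\tfrac12\log\frac{N\delta^2}{\sigma^2},\qquad
f_{\tau,\omega}(t)=(\pi L)^{-1/4}e^{-(t-\tau)^2/2L+i\omega t},\qquad
\mathcal M(\tau,\omega)=\mathcal M[f_{\tau,\omega}].\tag{3}
$$

These wave packets have width $\sqrt L$, which is small compared with the relevant delays of order $L$.

### B. The memory time is an electric field

The *spectral set* of the network is

$$S=\{z\in\mathbb C:\Phi(z)\ge1\}.\tag{4}$$

It has the form familiar from structured random matrices [17]. For $g<g_c$ it is a compact subset of the open left half-plane. Lemma 1 shows that any neighborhood of $S$ contains all eigenvalues of the Jacobian with probability tending to one.

A homogeneous population with $\beta\ne0$ has the symmetry

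$$\chi_\theta(\iota(z))=\chi_\theta(z),\qquad \iota(z)=-\gamma-\frac{\beta}{z+\gamma}.\tag{5}$$

The involution $\iota$ maps the closed right half-plane, including $\infty$, onto the closed disc $D$ whose diameter joins $-\gamma$ and $-\gamma-\beta/\gamma$. For every other population we set $D=\emptyset$.

Hold $S$ at potential one, and ground the right half-plane and $D$. The resulting potential $U$ is bounded, continuous, and harmonic outside these conductors. The field on the imaginary axis is

$$E(\omega)=\lim_{x\downarrow0}\frac{U(-x+i\omega)}{x}.\tag{6}$$

We exclude the at most two frequencies with $i\omega\in\partial D$. For a heterogeneous population, $E(\omega)>0$ at every frequency.

**Theorem 1.** *Consider the linear network with regular $\mu$ and $0<g<g_c$. Let $N\to\infty$ with $\delta/\sigma$ bounded and $L\to\infty$. For each $\kappa>0$ and each $\omega$ with $i\omega\notin\partial D$,*

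$$
\mathcal M(\kappa L,\omega)\longrightarrow
\begin{cases}1,&\kappa<E(\omega),\\0,&\kappa>E(\omega),\end{cases}
\qquad\text{and}\qquad
\frac{\mathrm{MC}}{L}\longrightarrow\frac1{2\pi}\int_{\mathbb R}E(\omega)\,d\omega\tag{7}
$$

*in probability.*

For fixed signal and noise strengths, the memory time is thus $\frac12E(\omega)\log N$ to leading order. For a heterogeneous population, $\int E\,d\omega$ is the electrostatic capacitance between $S$ and the imaginary axis.

For example, the classical network with $\beta=0$ and $m=1$ has $S=\{|z+1|\le g\}$. The method of images gives

$$
E(\omega)=\frac{2\sqrt{1-g^2}}{(1-g^2+\omega^2)\operatorname{arccosh}(1/g)},\qquad
\mathrm{MC}\sim\frac{L}{\operatorname{arccosh}(1/g)} .
$$

### C. Arbitrarily weak heterogeneity can extend the memory

Weak heterogeneity hardly moves $S$ or $g_c$, but it removes $D$ entirely.

**Theorem 2.** *Consider a homogeneous linear population with $m=1$, $\beta\ne0$ and $0<g<g_c$. Let $E^{\rm hom}$ be its field, and let $E^*$ be the field of the same set $S$ with $D$ removed.*

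*(a) If the supports of regular heterogeneous populations shrink to this single type, their fields converge to $E^*$.*

*(b) We have $E^*(\omega)>E^{\rm hom}(\omega)$ for all $i\omega\notin\partial D$ if*

$$g<\max_\pm\big|1-\gamma\pm2\sqrt{-\beta}\,\big|,\tag{8}$$

*and $E^*=E^{\rm hom}$ otherwise. Condition (8) holds for every $g<g_c$ when $\beta\ge\min(1/4,\gamma/2)$ or $\beta\le-\gamma^2$. As $g\to0$, the capacity ratio $\int E^*/\int E^{\rm hom}$ tends to $2$.*

*(c) Suppose that $\beta<-\gamma^2$ and $|\omega|<\sqrt{-\beta-\gamma^2}$. For packets of any width $\sqrt L\ge1$, every stable linear network of these identical neurons satisfies*

$$\sup_\tau\mathcal M(\tau,\omega)\le C(\gamma,\beta,\omega)\,L^{-1/2}.\tag{9}$$

*This holds for every $N$, $J$ and $u$, even without noise.*

The limits $N\to\infty$ and vanishing heterogeneity therefore do not commute when (8) holds. At weak coupling, an arbitrarily small spread of parameters nearly doubles the asymptotic capacity.

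Part (c) also covers trained connections. No linear wiring of identical, strongly adapting neurons recalls long wave packets in this band. By Theorem 1, a large stable random network recalls them with vanishing error, at delays of order $\log N$, as soon as it contains two slightly different types.

### D. GPA neurons and Weber's law

Enlarging $S$ increases the field. Comparison with simple conductors then gives explicit bounds.

**Corollary 3.** *In the setting of Theorem 1, suppose that $\beta\ge0$ for all neurons.*

*(a) For every such population and $\omega\ne0$,*

$$E(\omega)\le\frac1{|\omega|\arccos(g/g_c)}.\tag{10}$$

*(b) If the roots of the $P_\theta$ cover $[-\lambda_2,-\lambda_1]$, where $0<\lambda_1<\lambda_2$, then*

$$E(\omega)\ge\frac{\lambda_2}{K(\lambda_1/\lambda_2)\sqrt{(\omega^2+\lambda_1^2)(\omega^2+\lambda_2^2)}},\tag{11}$$

*where $K(k)$ is the complete elliptic integral of the first kind with modulus $k$.*

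*(c) In a population as in Theorem 2, replace a fraction $p$ of the neurons by a second type. Suppose that this type has a pole in the unbounded component of the complement of the original set $S$. For each $\omega$ there is $c>0$ such that, for all small $p>0$,*

$$E(\omega)\ge E^*(\omega)+\frac{c}{\log(1/p)}.\tag{12}$$

For $\lambda_1\ll|\omega|\ll\lambda_2$, the right side of (11) is asymptotic to $2/(\pi|\omega|)$. Together with (10), this shows that the memory time is of order $L/|\omega|$ throughout that range. The finest detail available at a delay is therefore proportional to the delay, up to constant factors, which is Weber's law. Neither critical coupling nor a particular density of decay rates is needed.

Part (c) applies to the two-point distribution of Ref. [5]. A small fraction $p$ of sufficiently slow GPA neurons shifts $g_c$ by only $O(p)$, but adds at least order $1/\log(1/p)$ to the field.

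### E. The nonlinear network

Now let $\phi_j=\tanh$, with arbitrary $g,\sigma>0$. Let $k_\theta$ be the causal kernel with Laplace transform $(z+\gamma)/P_\theta(z)$. Without the signal, and starting from rest at time zero, the DMFT equations are

$$
x_\theta=k_\theta*(\eta+\sigma\xi),\qquad
\mathbb E\,\eta(t)\eta(t')=g^2\!\int\mathbb E[\tanh x_\theta(t)\tanh x_\theta(t')]\,d\mu ,\tag{13}
$$

where $\eta$ is centered Gaussian and independent of $\xi$. We say that the solution *becomes stationary* if $\mathbb E\,\eta(T+t)\eta(T+t')$ converges as $T\to\infty$ for all $t,t'$. The *effective population* then has the same $(\gamma,\beta)$ and the gains

$$m_\theta=\lim_{T\to\infty}\mathbb E\tanh'x_\theta(T).$$

As in Refs. [12,13], we record a small subset of the network. The network starts from rest at time $-T$ and receives the signal during $[-T',0]$. Readouts use the first $n$ neurons, where $n\to\infty$ and $n=o(\sqrt N)$. The signal is weak, with $n\delta^2/\sigma^2=e^{2L}$.

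**Theorem 4.** *Let $\mu$ be regular.*

*(a) If the solution of (13) becomes stationary, the effective population lies strictly below its own transition point. The $\tanh$ network obeys (7), with the field of the effective population, in the successive limits $N\to\infty$, $T\to\infty$, $T'\to\infty$ and $L\to\infty$.*

*(b) The solution becomes stationary for every $\sigma>0$ if $g<g_c$, where $g_c$ is computed with unit gains. It also does so for every $g$ if $\sigma$ is large enough.*

In this setting too, a homogeneous population with strong adaptation has zero field in the band of Theorem 2(c), while a heterogeneous population has a positive field there.

## III. Discussion

For linear networks below the transition point, we have expressed the memory capacity asked for in Ref. [5] through the spectral set. The transition point depends only on the maximum of $\Phi$ on the imaginary axis. Memory depends on the whole level set $\{\Phi\ge1\}$, and also on whether the neurons are exactly identical. A shift of $g_c$ is therefore not a reliable measure of the benefit of heterogeneity.

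Several ingredients have precedents. Condenser capacities govern the widths of classes of analytic functions [18] and the decay of singular values of structured matrices [19]. Combining the maximum principle with a $\bar\partial$ construction is standard for Bergman kernels [20]. In control theory, it is known that a network of identical linear units depends on frequency only through the unit's transfer function [21]. Effective gains appear in mean-field calculations of memory [12,13], and a continuum of uncoupled decay rates underlies the scale-invariant memory of Shankar and Howard [22]. The new results are the exact threshold for heterogeneous recurrent networks and its discontinuity at zero heterogeneity. Their main source is Lemma 3, which shows how diversity compensates for the unobserved variables $a_i$.

The results have three limitations. They give only the leading order in $L$, and do not determine how large a network must be for a given weak heterogeneity to take effect. Theorem 4 treats weak signals and sparse readouts. Finally, for $g\ge g_c$ with weak noise, we have not proved that the DMFT solution becomes stationary. In that regime stationarity remains an assumption, as it is in the Fourier analysis of Ref. [5].

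## References

[1] N. Perez-Nieves, V. C. H. Leung, P. L. Dragotti, and D. F. M. Goodman, Nat. Commun. **12**, 5791 (2021).

[2] S. Abulikemu, J. Suckling, and M. Mamalakis, arXiv:2611.41851.

[3] A. V. Egorov et al., Nature **420**, 173 (2002).

[4] A. Tsao et al., Nature **561**, 57 (2018).

[5] F. Tomita and J. Teramae, *Dynamical mean-field theory for a highly heterogeneous neural population*, arXiv:2412.10062.

[6] S. P. Muscinelli, W. Gerstner, and T. Schwalger, PLoS Comput. Biol. **15**, e1007122 (2019).

[7] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[8] H. Jaeger, *Short term memory in echo state networks*, GMD Report 152 (2001).

[9] O. L. White, D. D. Lee, and H. Sompolinsky, Phys. Rev. Lett. **92**, 148102 (2004).

[10] S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008).

[11] M. Hermans and B. Schrauwen, Neural Netw. **23**, 341 (2010).

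[12] T. Toyoizumi and L. F. Abbott, Phys. Rev. E **84**, 051908 (2011).

[13] J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018).

[14] E. Wallace, H. R. Maei, and P. E. Latham, Neural Comput. **25**, 1408 (2013).

[15] S. Takasu and T. Aoyagi, arXiv:2504.19657.

[16] G. Ballarin, L. Grigoryeva, and J.-P. Ortega, arXiv:2305.01457.

[17] Y. Ahmadian, F. Fumarola, and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).

[18] H. Widom, J. Approx. Theory **5**, 343 (1972).

[19] B. Beckermann and A. Townsend, SIAM J. Matrix Anal. Appl. **38**, 1227 (2017).

[20] R. J. Berman, Indiana Univ. Math. J. **58**, 1921 (2009).

[21] S. Hara, H. Tanaka, and T. Iwasaki, IEEE Trans. Autom. Control **59**, 313 (2014).

[22] K. H. Shankar and M. W. Howard, Neural Comput. **24**, 134 (2012).

[23] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023), arXiv:2108.06312.

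[24] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).

[25] G. Yang, *Tensor Programs I*, NeurIPS (2019), arXiv:1910.12478.

## Methods

Constants $c,C>0$ may change from line to line. Except where stated, they do not depend on $N$ or $L$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and denote matrix units by $e_{ij}$. For a function $v$ on $\Theta$, we put $V=\operatorname{diag}(v(\theta_i))$. For functions of $z$,

$$\langle F,G\rangle=\frac1{2\pi}\int F(iy)\overline{G(iy)}\,dy,\qquad\|F\|^2=\langle F,F\rangle .$$

### Properties of the potential

By regularity and Fatou's lemma, $\Phi:\mathbb C\to[0,\infty]$ is continuous. It is subharmonic where finite and vanishes at infinity. Put $\rho=g/g_c<1$ and $Z=\{\operatorname{Re}z\ge0\}\cup D$. The maximum principle and (5) give $\Phi\le\rho^2$ on $Z$.

For $r>\rho^2$, let $S_r=\{\Phi\ge r\}$. Let $U_r(z)$ be the probability that planar Brownian motion from $z$ hits $S_r$ before $Z$. Optional stopping gives

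$$\Phi\le rU_r+\rho^2(1-U_r)\quad\text{on }\{\Phi\le r\}.$$

Hence $U_r$ is continuous at $\partial S_r$. It is continuous at $\partial Z$ by the cone condition and vanishes at infinity, so it is uniformly continuous. It is subharmonic on $\{\Phi<r\}$, and $U_1=U$. The same inequality and the Markov property give

$$\frac{r-\rho^2}{r'-\rho^2}\,U_r\le U_{r'}\le U_r\qquad(\rho^2<r<r').\tag{S1}$$

Thus the corresponding fields satisfy $E_r\to E$ as $r\to1$.

If $i\omega\notin\partial D$, Schwarz reflection gives

$$U_r(-x+iy)=(E_r(\omega)+o(1))\,x\qquad(x\downarrow0,\ y\to\omega).\tag{S2}$$

When $D=\emptyset$, Hopf's lemma gives $E_r>0$. Finally, choose $x_0>0$ with $S_r\subset\{\operatorname{Re}z<-x_0\}$. Comparison with a strip gives $U_r(-x+iy)\le\max(x,0)/x_0$ for $x\le x_0$.

### Resolvent bounds and the variance of a readout

**Lemma 1.** *Let $\mathcal V\subset C(\Theta)$ be relatively compact, with $\sup_{v\in\mathcal V}g^2\int|v|^2d\mu<1$. With probability tending to one,*

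$$\|J\|\le3g,\qquad\|u\|^2\le2N,\qquad\sup_{v\in\mathcal V}\|(I-VJ)^{-1}\|\le C.$$

*Proof.* The first two bounds are standard. By taking a finite net, it suffices to prove the third for one $v$, with a constant depending only on $\mathcal V$. Condition on types satisfying $g^2\operatorname{tr}|V|^2\le\rho_1^2$. For a suitable $\rho_1<1$ depending on $\mathcal V$, this has probability tending to one.

We use Theorem 2.1 of Ref. [23]. Let $H=A_0+\sum_kg_kA_k$, with Hermitian $d\times d$ coefficients and independent standard Gaussians $g_k$. Obtain $H_{\rm free}$ by replacing the $g_k$ with free standard semicircular elements. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ lies within

$$C\big[(\nu\varsigma)^{1/2}(\log d)^{3/4}+\nu t\big]$$

of the spectrum of $H_{\rm free}$. Here $\varsigma^2=\|\sum_{k\ge1}A_k^2\|$, and $\nu^2$ is the norm of the covariance matrix of the entries.

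Apply this to the Hermitian block matrix with off-diagonal blocks $I-VJ$ and its adjoint. Then $\varsigma=O(1)$ and $\nu=O(N^{-1/2})$, so the error tends to zero for $t=N^{1/4}$. It remains to bound the inverse in the free model.

Represent the semicircular elements as $l_{ij}+l_{ij}^*$, where the $l_{ij}$ are isometries with orthogonal ranges. Then $J_{\rm free}=J_++J_-$, with

$$J_+=\frac g{\sqrt N}\sum_{i\ne j}e_{ij}\otimes l_{ij},\qquad J_-=\frac g{\sqrt N}\sum_{i\ne j}e_{ij}\otimes l_{ij}^* .$$

Direct multiplication gives $J_-VJ_+=0$, $\|VJ_+\|\le\rho_1$, $\|J_-V\|\le\rho_1$ and $\|J_-\|\le g$. Therefore

$$I-VJ_{\rm free}=(I-VJ_-)(I-VJ_+).$$

Both factors have bounded inverses, since $(I-VJ_-)^{-1}=I+V(I-J_-V)^{-1}J_-$. ∎

We work on this event from now on. The family $\mathcal V$ will contain $\theta\mapsto\chi_\theta(z)$ for all $z$ with $\Phi(z)\le r$, for a chosen $r\in(\rho^2,1)$. Put

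$$\boldsymbol\chi(z)=\operatorname{diag}\chi_{\theta_i}(z),\qquad X(z)=(I-\boldsymbol\chi J)^{-1}\boldsymbol\chi .$$

Then $\|X(z)\|\le C/(1+|z|)$ on $\{\Phi\le r\}$. The characteristic polynomial of the Jacobian is $\prod_iP_{\theta_i}(z)\det(I-\boldsymbol\chi J)$, so this set contains no eigenvalue. In particular, the network is stable.

The readout $(N\delta)^{-1}\sum_iw_im_ix_i(0)$ responds to the signal with transfer function

$$F_w(z)=N^{-1}w^TX(z)u .$$

Its noise variance is $\sigma^2(N\delta)^{-2}\int\|X(iy)^Tw\|^2dy/2\pi$. Since $\|X(iy)^{-1}\|\le C(1+|y|)$, this variance $\mathcal N_w$ satisfies the bounds in

$$
\mathcal M[f]=\sup_{w\ne0}\frac{|\langle F_w,\hat f\rangle|^2}{\|F_w\|^2+\mathcal N_w},\qquad
c\,e^{-2L}\frac{\|w\|^2}N\le\mathcal N_w\le C\,e^{-2L}\frac{\|w\|^2}N .\tag{S3}
$$

Here $\hat f$ is the two-sided Laplace transform. For a wave packet,

$$\hat f_{\tau,\omega}(z)=(4\pi L)^{1/4}\exp\big[\tfrac L2(z-i\omega)^2-\tau(z-i\omega)\big].\tag{S4}$$

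### Derivation of the upper bound on the memory time

Fix $\rho^2<r<1$. Let $F$ be the transfer function of a readout with variance at most one. By (S3), $\|F\|\le1$ and $|F(z)|\le Ce^L/(1+|z|)$ on $\{\Phi\le r\}$.

Expand

$$(z+1)F(z)=\sum_{k\ge0}c_k\Big(\frac{z-1}{z+1}\Big)^k .$$

Parseval's identity gives $\sum|c_k|^2\le2$. Since $S_r$ is a compact subset of the open left half-plane, Cauchy's estimate on a circle of fixed radius greater than one gives $|c_k|\le Ce^{L-ck}$. Apply Cauchy–Schwarz to the first $CL$ terms and this estimate to the rest. We obtain

$$|F(z)|\le\frac{C\sqrt L}{|z+1|}\qquad(\operatorname{Re}z\ge0).\tag{S5}$$

If $D\ne\emptyset$, then $F\circ\iota=F$ by (5). Thus $|F|\le C\sqrt L$ on $Z$ in all cases. The maximum principle for $\log|F|$ now gives

$$|F(z)|\le C\sqrt L\,e^{LU_r(z)}\qquad(\Phi(z)\le r).$$

In $\langle F,\hat f\rangle$, continue $\overline{\hat f(iy)}$ analytically as $\overline{\hat f(-\bar z)}$ and move the contour to $\operatorname{Re}z=-x$, with $x\le x_0$. This yields

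$$
\mathcal M(\kappa L,\omega)^{1/2}\le CL^{3/4}\!\int\exp\Big\{L\Big[U_r(-x+iy)-\kappa x+\frac{x^2-(y-\omega)^2}2\Big]\Big\}dy .\tag{S6}
$$

Suppose that $\kappa>E(\omega)$, and choose $r$ with $E_r(\omega)<\kappa$. By (S2), there is $\epsilon>0$ such that $U_r(-x+iy)\le(\kappa-\epsilon)x$ for $0<x<\epsilon$ and $|y-\omega|<\epsilon$. For a sufficiently small fixed $x>0$, the square bracket in (S6) is at most $-\epsilon x/2$ when $|y-\omega|<\epsilon$. By the strip bound, it is at most $-(y-\omega)^2/4$ elsewhere. Hence $\mathcal M(\kappa L,\omega)\to0$.

### Transfer functions realized by the finite network

For a bounded function $v$ on $\Theta$, define the *bracket*

$$[v](z)=g^2\int v(\theta)\chi_\theta(z)\,d\mu .$$

Call $F$ *realizable* if there is a random vector $w$ with $\|w\|\le C\sqrt N$ and $\mathbb E\|F_w-F\|^2\le C/N$. Both bounds are restricted to the event of Lemma 1.

**Lemma 2.** *Let $R$ be a polynomial in finitely many brackets with no constant term, and let $v\in\mathcal V$. Then $R/(1-[v])$ is realizable. The constants are uniform for bounded degree, number of terms, coefficients and bracket weights.*

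*Proof.* Fix the types. Choose a cutoff $\Xi(J)\in[0,1]$ that equals one when the bounds on $J$ in Lemma 1 hold, and vanishes unless they hold with doubled constants. It can be taken Lipschitz with a bounded constant, as a function of $\|J\|$ and of the infimum over $\mathcal V$ of the least singular value of $I-VJ$.

A *word* is a product of boundedly many factors, each equal to $J$, a bounded diagonal matrix independent of $J$, or a resolvent from Lemma 1. Write $\approx$ for equality up to $O(N^{-1/2})$ in $L^2$ after multiplication by $\Xi$. For words $A,B$ and a bounded diagonal $W$ independent of $J$, we claim that

$$\operatorname{tr}(JA)\approx0,\qquad\operatorname{tr}(A^TJ^TWJB)\approx g^2\operatorname{tr}W\,\operatorname{tr}(A^TB).\tag{S7}$$

After multiplication by $\Xi$, all these quantities are Lipschitz in $J$ with bounded constants. The Gaussian Poincaré inequality bounds their variances by $C/N$, so it suffices to compare means.

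For a product $Y$ of words and transposed words, Gaussian integration by parts gives

$$\mathbb E\,\Xi\operatorname{tr}(JY)=\frac{g^2}{N^2}\sum_{i\ne j}\mathbb E\,\Xi\,\frac{\partial Y_{ji}}{\partial J_{ij}}+O(N^{-1}).$$

The derivative of $Y$ is a sum of boundedly many terms $Y'e_{ij}Y''$ and $Y'e_{ji}Y''$. A term of the first kind contributes $N^{-2}\sum Y'_{ji}Y''_{ji}=O(1/N)$. A term of the second kind arises only from a transposed factor and contributes $\operatorname{tr}Y'\operatorname{tr}Y''+O(1/N)$. This proves the first identity.

For the second, take $Y=BA^TJ^TW$. Differentiating the displayed $J^T$ gives the stated main term. Differentiating within $A^T$ gives a factor $\operatorname{tr}(A'^TJ^TW)$ with $A'$ a word, which is negligible by the first identity. This proves (S7).

Now use $X=\boldsymbol\chi+\boldsymbol\chi JX$ at $z=iy$. Averaging also over the types gives $g^2\operatorname{tr}(V_1\boldsymbol\chi)\approx[v_1]$ for any bounded $v_1$. Therefore

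$$g^2\operatorname{tr}(V_1X)\approx[v_1],\qquad\operatorname{tr}\big((V_1JA)^TX\big)\approx[v_1]\operatorname{tr}(A^TX).\tag{S8}$$

Since $u$ is an independent Gaussian vector, $F_{Au}\approx\operatorname{tr}(A^TX)$. Each error carries a factor $(1+|y|)^{-1}$, because $(1+|y|)X$ is a word. The squared errors are thus integrable in $y$.

By (S8), $A=g^2V_1$ realizes $[v_1]$, and replacing $A$ by $V_1JA$ multiplies the realized function by $[v_1]$. Moreover, $A=g^2(I-VJ)^{-1}V$ satisfies $A=g^2V+VJA$. Since $|[v](iy)|\le\rho$, it realizes $[v]/(1-[v])$. These operations realize both terms of $R+R[v]/(1-[v])$. ∎

### What heterogeneity adds to the readouts

**Lemma 3.** *Let $\Gamma$ be a compact subset of $\{1<\Phi<\infty\}$. The following functions of $z$ are realizable, uniformly in $\lambda\in\Gamma$.*

*(a) If $D=\emptyset$, the functions $q(z)/(z-\lambda)$. Here $q$ is a fixed polynomial in brackets, independent of $\Gamma$, which is not identically zero on the right half-plane.*

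*(b) If $D\ne\emptyset$, the functions*

$$\frac1{z-\lambda}+\frac1{\iota(z)-\lambda}+\frac1{\gamma+\lambda}.$$

*Proof.* Put $v_\lambda(\theta)=\overline{\chi_\theta(\lambda)}/\Phi(\lambda)$. Then $[v_\lambda](\lambda)=1$ and $g^2\int|v_\lambda|^2d\mu=1/\Phi(\lambda)<1$. We include these functions in $\mathcal V$.

(a) The definition of $\chi_\theta$ gives

$$\frac{\chi_\theta(\lambda)-\chi_\theta(z)}{z-\lambda}=\frac{(z+\lambda+1+\gamma)\chi_\theta(z)-m}{P_\theta(\lambda)} .$$

Integrating against $g^2v_\lambda\,d\mu$, we obtain

$$\frac1{z-\lambda}=\frac{z[v'_\lambda]+[v''_\lambda]+c_\lambda}{1-[v_\lambda]},\tag{S9}$$

with weights $v'_\lambda,v''_\lambda$ and constants $c_\lambda$ that are continuous in $\lambda$. By Lemma 2, it suffices to find $q\not\equiv0$ such that both $q$ and $zq$ are polynomials in brackets, with no constant term in $q$.

If $\beta\equiv0$, take $q=[1]$, which is a multiple of $1/(z+1)$. Otherwise the population is heterogeneous. Integrate $P_\theta\chi_\theta=m(z+\gamma)$ against $g^2v_j\,d\mu$, for two bounded weights $v_1,v_2$. This gives

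$$\mathsf A_jz^2+\mathsf B_jz+\mathsf C_j=0,$$

where

$$
\mathsf A_j=[v_j],\quad
\mathsf B_j=[(1+\gamma)v_j]-g^2\!\!\int\! mv_j\,d\mu,\quad
\mathsf C_j=[(\gamma-\beta)v_j]-g^2\!\!\int\! m\gamma v_j\,d\mu .
$$

Eliminating $z^2$ shows that

$$q=\mathsf A_2\mathsf B_1-\mathsf A_1\mathsf B_2\quad\text{satisfies}\quad zq=\mathsf A_1\mathsf C_2-\mathsf A_2\mathsf C_1 .$$

It remains to choose the weights. Put $\iota_\theta(z)=-\gamma-\beta/(z+\gamma)$. The identity $(1+\gamma)\chi_\theta-m=-(z+\iota_\theta)\chi_\theta$ gives

$$q=g^4\iint v_1(\theta)v_2(\theta')\,\chi_\theta\chi_{\theta'}\,(\iota_{\theta'}-\iota_\theta)\,d\mu(\theta)d\mu(\theta').\tag{S10}$$

The function $\iota_\theta$ determines $(\gamma,\beta)$. There are therefore $\theta_1,\theta_2\in\Theta$ and $z_0>0$ with $\iota_{\theta_1}(z_0)\ne\iota_{\theta_2}(z_0)$. If $v_j$ is the indicator of a small neighborhood of $\theta_j$, the integrand in (S10) has one sign at $z_0$. Hence $q(z_0)\ne0$.

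(b) Put $Q(z)=z+1-\beta/(z+\gamma)$. Then $[1]$ is a multiple of $1/Q(z)$, and $[v_\lambda]=Q(\lambda)/Q(z)$. Lemma 2 realizes $Q'(\lambda)/(Q(z)-Q(\lambda))$. This is the stated function, as follows by taking the logarithmic derivative in $\lambda$ of

$$Q(z)-Q(\lambda)=\frac{(z-\lambda)(\lambda-\iota(z))}{\lambda+\gamma}.\qquad∎$$

### Derivation of the lower bound on the memory time

Let $0<\kappa<E(\omega)$, so that $i\omega\notin D$, and write $\hat f=\hat f_{\kappa L,\omega}$. Choose $r>1$ and $\alpha<1$ with $\kappa<\alpha E_r(\omega)$. Put $\varphi=\alpha U_r$ and $\Omega=\{\Phi<r\}$. Take $q$ from Lemma 3(a), or $q=1$ if $D\ne\emptyset$.

We first construct a holomorphic approximation to $\hat f/q$. By (S2), for $z=-x+iy$ near $i\omega$ and either sign of $x$,

$$\varphi(z)-\Big[\kappa x+\frac{x^2-(y-\omega)^2}2\Big]\ge c|x|+\frac{(y-\omega)^2}2 .\tag{S11}$$

By (S4), the square bracket equals $L^{-1}\log|\hat f(z)|+o(1)$. Choose a small closed disc about $i\omega$ on which (S11) holds. Take it inside $\{\Phi<1\}\setminus D$, with no zero of $q$ other than possibly $i\omega$. Let $\zeta$ be a smooth cutoff supported in this disc and equal to one near $i\omega$.

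Let $k\ge0$ be the order of vanishing of $q$ at $i\omega$, and put

$$e_L(z)=\Big(1-\int_0^1e^{-tL^{3/4}(z-i\omega)}dt\Big)^k .$$

Then $e_L/q$ is holomorphic on the disc and bounded there by $e^{o(L)}$. On the imaginary axis, $|e_L|\le2^k$ and $|e_L-1|\le CL^{-3/4}/|y-\omega|$. The packet has frequency width $L^{-1/2}$, so

$$\|\zeta e_L\hat f-\hat f\|\to0 .\tag{S12}$$

Fix a root $\lambda_0$ of some $P_\theta$, $\theta\in\Theta$, and put $b=(z-\lambda_0)^3e_L\hat f/q$. By (S11), there is $c_0>0$ such that $|b\,\bar\partial\zeta|\le Ce^{L(\varphi-3c_0)}$.

We use Hörmander's theorem [24, Theorem 4.4.2]. If $\varphi_1$ is subharmonic on an open set $\Omega\subset\mathbb C$ and the right side below is finite, then $\bar\partial\psi=h$ has a solution with

$$\int_\Omega\frac{|\psi|^2e^{-\varphi_1}}{(1+|z|^2)^2}\le\int_\Omega|h|^2e^{-\varphi_1}.$$

Take $\varphi_1=2L\varphi$ and $h=b\,\bar\partial\zeta$. The right side is at most $Ce^{-6c_0L}$.

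Fix $1<r_1<r$. About each point of $\{\Phi\le r_1\}$ there is a disc $B\subset\Omega$, of a fixed small radius, on which $\varphi$ varies by at most $c_0$. The Cauchy–Pompeiu formula bounds $|\psi|$ at the center by $C(\|\psi\|_{L^2(B)}+\sup_B|\bar\partial\psi|)$. Thus $G=(\zeta b-\psi)/(z-\lambda_0)^3$ is holomorphic in $\Omega$ and satisfies

$$\Big|G(z)-\frac{\zeta e_L\hat f}{q}(z)\Big|\le\frac{Ce^{L(\varphi(z)-2c_0)}}{1+|z|}\qquad(\Phi(z)\le r_1).\tag{S13}$$

In particular $G(\infty)=0$. Since $\varphi=0$ on the axis, (S12) gives $\|qG-\hat f\|\to0$.

We now turn $G$ into a readout. Choose a cycle $\Gamma\subset\{1<\Phi<r_1\}$ with winding number one on $S_{r_1}$ and zero on $\{\Phi\le1\}$. On $\Gamma$ we have $|G|\le Ce^{\alpha L}$, and Cauchy's formula gives

$$G(z)=\frac1{2\pi i}\oint_\Gamma\frac{G(\lambda)}{z-\lambda}\,d\lambda\qquad(\Phi(z)\le1).$$

Let $w_\lambda$ be the vectors constructed in Lemma 3, which depend continuously on $\lambda$, and set

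$$w=\frac1{2\pi i}\oint_\Gamma G(\lambda)w_\lambda\,d\lambda .$$

Then $\|w\|^2/N\le Ce^{2\alpha L}$, so $\mathcal N_w\to0$. The error in the realized transfer function has root mean square at most $Ce^{\alpha L}N^{-1/2}$. This tends to zero because $e^L\le C\sqrt N$.

If $D=\emptyset$, the realized function is $qG$. Otherwise it is $G(z)+G(\iota(z))-G(-\gamma)$. By (S13), $G$ is $O(e^{-c_0L})$ on a fixed neighborhood of $D$, so Cauchy's estimate gives

$$|G(\iota(iy))-G(-\gamma)|\le\frac{Ce^{-c_0L}}{1+|y|}.$$

In both cases $\|F_w-\hat f\|\to0$ in probability. Equation (S3) now gives $\mathcal M(\kappa L,\omega)\to1$.

### Derivation of the memory capacity

Let $F_j$ be the transfer functions of an orthonormal basis of readouts. Then $\mathcal M[f]=\sum_j|\langle F_j,\hat f\rangle|^2$ and $\mathrm{MC}=\sum_j\|F_j\|^2$. Plancherel's identity gives

$$\int\mathcal M(\tau,\omega)\,d\tau=\frac1{2\pi}\int\sum_j|F_j(iy)|^2\,|\hat f_{0,\omega}(iy)|^2dy .$$

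Integrating in $\omega$, we obtain

$$\frac{\mathrm{MC}}L=\frac1{2\pi}\iint\mathcal M(\kappa L,\omega)\,d\kappa\,d\omega .\tag{S14}$$

The sum $\sum_j|F_j(iy)|^2$ is the maximum of $|F(iy)|^2$ over readouts of unit variance. Hence (S5) gives $\int\mathcal M(\kappa L,\omega)\,d\kappa\le C/(1+\omega^2)$. Taking $x=\pm x_0$ in (S6) gives $\mathcal M(\kappa L,\omega)\le Ce^{-c|\kappa|}$ for large $|\kappa|$, uniformly in $\omega$ and $L\ge1$. For fixed $\kappa<0$, taking $x=\kappa$ gives $\mathcal M\to0$.

The tails of (S14) are therefore uniformly small. On bounded sets, the integrand lies in $[0,1]$ and converges in probability, at almost every point, to the indicator of $\{0<\kappa<E(\omega)\}$. Bounded convergence completes the proof of Theorem 1. ∎

### Derivation of the jump at zero heterogeneity

We prove Theorem 2.

(a) Since $\beta\ne0$, the numerator and denominator of $\chi_\theta$ have no common root. As the supports shrink, $\min(\Phi,2)$ therefore converges uniformly. The populations are eventually below their transition points, and their spectral sets lie between $S_{1+\epsilon}$ and $S_{1-\epsilon}$. Equation (S1), applied without $D$, gives convergence to $E^*$.

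(b) The set $\{\Phi<1\}\cup\{\infty\}$ is the preimage of the spherical disc $\{|Q|>g\}$ under the degree-two map $Q$. It is connected exactly when this disc contains a critical value. The critical values are $1-\gamma\pm2\sqrt{-\beta}$, so this is condition (8).

If (8) fails, $\iota$ exchanges the two components. Then $S$ separates $D$ from the axis, and the fields agree.

If (8) holds, the set $\{\Phi<1,\ \operatorname{Re}z<0\}$ is also connected, because it contains a strip along the axis. On it, $U^*-U^{\rm hom}$ is nonnegative and superharmonic, and it is positive at $-\gamma$. It is therefore positive throughout, and Hopf's lemma gives the strict inequality.

If $\beta\ge\min(1/4,\gamma/2)$, the critical values have squared modulus $(1-\gamma)^2+4\beta\ge1$, whereas $g_c\le1-\beta/\gamma<1$. If $\beta\le-\gamma^2$, the critical point $-\gamma+\sqrt{-\beta}$ lies in the closed right half-plane, where $\Phi<1$. In both cases (8) holds.

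For the limit $g\to0$, let $\mathcal G$ be the sum of the Green functions of $\mathbb C\setminus Z$ with logarithmic poles at the two roots of $P_\theta$. On $\partial S$ we have $\mathcal G=\log(1/g)+O(1)$. The maximum principle gives $U=(1+o(1))\mathcal G/\log(1/g)$ outside $S$. The total flux of $\mathcal G$ through $\partial Z$ is $4\pi$. Without $D$, all of it crosses the axis. With $D$, exactly half does, by the symmetry $\iota$.

(c) Every transfer function of a stable network lies in the Hardy space of the right half-plane. Hence $|F(z)|\le(2\operatorname{Re}z)^{-1/2}\|F\|$ there. For identical neurons, $F=F\circ\iota$ for any $J$ and $u$. Moreover,

$$\operatorname{Re}\iota(iy)=\gamma\,\frac{-\beta-\gamma^2-y^2}{\gamma^2+y^2}$$

is positive near $y=\omega$. Thus $|F(iy)|\le C\|F\|$ on a fixed interval about $\omega$. The packet transform has $L^1$ norm $CL^{-1/4}$, and its $L^2$ norm outside this interval is exponentially small. It follows that $|\langle F,\hat f\rangle|\le CL^{-1/4}\|F\|$. The readout variance is at least $\|F\|^2$, which proves (9). ∎

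### Derivation of the bounds for GPA neurons

We prove Corollary 3.

(a) For $\beta>0$ we have $P_\theta(-\gamma)<0$, so the zero of $\chi_\theta$ lies between two negative real poles. Thus $\chi_\theta$ is a positive combination of functions $1/(z+\lambda)$ with $\lambda>0$. This is also true for $\beta=0$.

If $z$ makes an angle $\vartheta\le\pi/2$ with the negative real axis, then $|z+\lambda|\ge\lambda\sin\vartheta$. Hence $\Phi(z)\le\rho^2/\sin^2\vartheta$, and $S$ lies in the sector $\vartheta\le\arcsin\rho$. The potential outside this sector is $(\pi/2-\vartheta)/\arccos\rho$, which gives (10).

(b) Here $D=\emptyset$ and $S\supset[-\lambda_2,-\lambda_1]$. The potential of this segment is

$$\frac{\lambda_2}{K(\lambda_1/\lambda_2)}\operatorname{Re}\int_z^0\frac{dt}{\sqrt{(\lambda_1^2-t^2)(\lambda_2^2-t^2)}} .$$

Its normal derivative gives (11).

(c) The new spectral set contains the original $S_{1/(1-p)}$, together with a disc $B$ of radius $c\sqrt p$ about the added pole. Let $U'$ be the potential of $S_{1/(1-p)}$ alone, without $D$. By (S1), its field is at least $(1-Cp)E^*$.

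Let $\Omega_-$ be the part of the unbounded component of the original $\{\Phi<1\}$ in the left half-plane. Let $\mathcal G$ be its Green function with singularity at the added pole. On $\Omega_-$, the difference between the new potential and $U'$ is nonnegative and superharmonic. On $B$ it is at least $1-U^*\ge c$, while $\mathcal G\le C\log(1/p)$ on $\partial B$. The difference is therefore at least $c\,\mathcal G/\log(1/p)$ outside $B$. Taking normal derivatives proves (12). ∎

### Dynamical mean-field theory for the nonlinear network

We prove Theorem 4.

**Stability of the effective population.** In the stationary limit, the variances $\Delta_\theta$ of $x_\theta$ and the gains $m_\theta$ are positive and continuous in the type. The effective population is thus regular.

By Gaussian integration by parts, $\tanh x_\theta-m_\theta x_\theta$ is uncorrelated with the whole process $x_\theta$. Let $S_\eta$ be the density of the absolutely continuous part of the spectrum of $\eta$. Equation (13) gives

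$$S_\eta(\omega)\ge\Phi(i\omega)\big(S_\eta(\omega)+\sigma^2\big)\quad\text{almost everywhere},$$

where $\Phi$ uses the effective gains. Hence $\Phi<1$ almost everywhere on the axis, and $\Phi/(1-\Phi)$ is integrable there. Since $\Phi$ is Lipschitz on the axis, it cannot reach one. It vanishes at infinity, so its maximum is below one.

**Reduction to the mean response.** In this step and the next, $T,T',L$ are fixed, and constants may depend on them. We work on the event $\|J\|\le3g$.

Let $x^0$ be the trajectory without the signal, and let $\mathcal J(t,t')$ be its derivative with respect to a displacement of $x$ at time $t'$. Then $\|\mathcal J\|\le C$. The first-order response to the signal is $y(t)=\int_{-T'}^t\mathcal J(t,t')u\,s(t')\,dt'$. Given $J$, the types and the noise, each $y_i$ is a Gaussian bilinear form in $(u,s)$ with bounded variance. Hence $\mathbb E y_i^4\le C$. Taylor's formula and Gronwall's inequality give

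$$\mathbb E\|x-x^0-\delta y\|^2\le CN\delta^4 .$$

The neurons are exchangeable, so the recorded part of this error is at most $Cn\delta^4\to0$.

Let $\mathbb E_\xi$ denote the noise average. Oddness gives $\mathbb E_\xi x^0=0$. Up to a vanishing mean-square error, the recorded vector is therefore the restriction of

$$\delta\int_0^{T'}h(t)s(-t)\,dt+\tilde x,\qquad h(t)=\mathbb E_\xi\mathcal J(0,-t)u,\qquad\tilde x=x(0)-\mathbb E_\xi x(0).$$

The vector $\tilde x$ is uncorrelated with every function of $s$. Its covariance satisfies $cI\le\Sigma\le CI$. The upper bound is the Gaussian Poincaré inequality. For the lower bound, integration by parts shows that its covariance with $\int_{-\epsilon}^0\xi\,dt$ is $\sigma\epsilon(I+O(\epsilon))$.

The lower bound implies that the discarded error changes the orthogonal projection onto the readouts by $o(1)$ in Hilbert–Schmidt norm. It thus changes $\mathcal M^{1/2}$ and $\mathrm{MC}^{1/2}$ by $o(1)$. The upper bound gives $\sum_{ij}\Sigma_{ij}^2\le CN$. By exchangeability, the off-diagonal part of the recorded block has expected squared Frobenius norm $O(n^2/N)\to0$.

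Linear regression now gives, up to $o(1)$,

$$
\mathcal M[f]=\big(f,\Pi(\mathcal A)f\big)_{L^2},\qquad\mathrm{MC}=\operatorname{Tr}\Pi(\mathcal A),\qquad
\mathcal A(t,t')=\delta^2\sum_{i\le n}\frac{h_i(t)h_i(t')}{\Sigma_{ii}},\tag{S15}
$$

where $\Pi(\mathcal A)=\mathcal A(1+\mathcal A)^{-1}$.

**The limit $N\to\infty$.** We use Theorem 5.4 of Ref. [25]. Start with finitely many independent standard Gaussian vectors. Apply a fixed finite sequence of polynomially bounded coordinatewise maps and multiplications by one independent matrix with i.i.d. $\mathcal N(0,g^2/N)$ entries. Coordinate averages of polynomially bounded functions then converge almost surely. In the limit, the matrix products are centered jointly Gaussian, independent of the initial vectors, and the products with $b$ and $b'$ have covariance $g^2\mathbb E[bb']$.

Take two signal-free copies $x,x'$ with independent noises, and their tangent vectors $y=\mathcal J(\cdot,-t)u$ and $y'=\mathcal J'(\cdot,-t')u$. Their Euler scheme has the required form, since the types can be generated from Gaussian variables. Gronwall's inequality and the fourth-moment bound on tangent coordinates make the discretization error per neuron small, uniformly in $N$. Restoring the diagonal of $J$ changes it by $o(1)$ in norm and is negligible in the same way.

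Let $\eta,\eta',\upsilon,\upsilon'$ be the limiting recurrent inputs to $x,x',y,y'$. The three groups $\eta$, $\eta'$ and $(\upsilon,\upsilon')$ are independent, by induction over the Euler steps. Indeed, each activity is odd in its own input and noise, and the tangents are linear in $(u,\upsilon,\upsilon')$. All covariances between the groups therefore vanish at the next step.

It follows that each activity solves (13), that $y_\theta=k_\theta(\cdot+t)u+k_\theta*\upsilon$ and likewise for $y'_\theta$, and that

$$\mathbb E\,\upsilon(t_1)\upsilon'(t_2)=g^2\!\int m_\theta(t_1)m_\theta(t_2)\,\mathbb E[y_\theta(t_1)y'_\theta(t_2)]\,d\mu ,\tag{S16}$$

where $m_\theta(t_1)=\mathbb E\tanh'x_\theta(t_1)$. Put $K_\theta(t,t')=\mathbb E[y_\theta(0)y'_\theta(0)]$.

The product $h_i(t)h_i(t')$ is the noise average of $y_i(0)y_i'(0)$. Independence of the two limiting activities, applied to truncations of $x^2$, also gives

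$$N^{-1}\sum_i|\Sigma_{ii}-\mathbb E x_{\theta_i}(0)^2|\to0$$

in probability, where the expectation is that of the mean-field neuron of type $\theta_i$. By exchangeability and $\mathbb E h_i^4\le C$, averages over the recorded neurons have the same limits as averages over all neurons. Hence

$$\mathcal A(t,t')\longrightarrow\sigma^2e^{2L}\int\frac{K_\theta(t,t')}{\mathbb E x_\theta(0)^2}\,d\mu .\tag{S17}$$

The moment bounds give convergence in Hilbert–Schmidt norm and convergence of traces. Since the operators are positive, they converge in trace norm.

**The remaining limits.** As $T\to\infty$, the gains in (S16) tend to $m_\theta$. This is a linear Volterra equation on $[-T',0]^2$, so its solution tends to the solution with constant gains. The argument above gives exactly that equation for the linear effective network.

Let $h^{\rm lin}$ be the impulse response of that network, and put $\mathcal K_N(t,t')=N^{-1}h^{\rm lin}(t)\cdot h^{\rm lin}(t')$. Lemma 1 and Laplace inversion around $S_r$ give $\|h^{\rm lin}(t)\|^2\le CNe^{-ct}$. Thus $\mathcal K_N$ converges in trace norm on $L^2(0,\infty)$ to $\mathcal K=\int K_\theta\,d\mu$, with $K_\theta$ now computed at constant gains. After $T\to\infty$ and $T'\to\infty$, the operator in (S17) lies between $ce^{2L}\mathcal K$ and $Ce^{2L}\mathcal K$, with constants independent of $L$.

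The proof of Theorem 1 used the noise only through (S3). It therefore applies to $\Pi(c'e^{2L}\mathcal K_N)$ for any fixed $c'>0$. Since $L$ may grow arbitrarily slowly with $N$, the same conclusions hold for $\Pi(c'e^{2L}\mathcal K)$ as $L\to\infty$. Operator monotonicity of $\Pi$ proves part (a).

**Stationarity.** Let $\eta_T$ be the mean field started at $-T$ and extended by zero to earlier times. Use the norm of $L^2((-\infty,0],e^{2\epsilon t}dt)$, with $\epsilon>0$ small. For $T_1<T_2$, let $d$ be the infimum of the root-mean-square distance between $\eta_{T_1}$ and $\eta_{T_2}$ over jointly Gaussian couplings.

Take such a coupling, and drive both systems with the same independent noise. Replacing the noise term in each $x_\theta$ by its stationary version $n_\theta$ costs $O(e^{-\epsilon T_1})$. For real $b,b'$, Jensen's inequality gives

$$\mathbb E|\tanh(b+n_\theta)-\tanh(b'+n_\theta)|^2\le\Lambda|b-b'|^2,$$

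where

$$\Lambda=\sup_{b,\theta}\mathbb E\big[\tanh'(b+n_\theta)^2\big]\le\min(1,C/\sigma).$$

With $\theta\sim\mu$, the two processes $g\tanh x_\theta$ have the covariances of $\eta_{T_1}$ and $\eta_{T_2}$. The Gaussian pair with their joint covariance is another admissible coupling. Causality and Plancherel's identity therefore give

$$d\le\Big(\Lambda\sup_{\operatorname{Re}z=-\epsilon}\Phi(z)\Big)^{1/2}d+Ce^{-\epsilon T_1},$$

where $\Phi$ now uses unit gains.

In both cases of part (b), $\Lambda g^2<g_c^2$. The coefficient of $d$ is then below one for small $\epsilon$, so $d\le Ce^{-\epsilon T_1}$. For $t\le0$, the map $\eta\mapsto(k_\theta*\eta)(t)$ is a bounded functional in this norm, uniformly in $\theta$. The covariances of $x_\theta$ therefore converge as $T\to\infty$. By (13), so does the covariance of $\eta$. This proves part (b). ∎
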